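# Universally Efficient Beliefs in Proportionally Coupled Communication Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flow control games of Su and van der Schaar, a single choice of linear beliefs makes the conjectural equilibrium Pareto-optimal for all values of the users' private utility exponents. This paper asks which games admit beliefs of this kind. We consider three or more users with smooth states and assume that each action degrades the other users' states in the same proportion. The classification is local, and efficiency is understood in the first-order sense. First, we show that a memoryless message-free protocol whose outcome moves continuously and stays efficient when the exponents are perturbed must be a conjectural equilibrium scheme. Second, we prove that such beliefs exist for all fairness weights exactly when the users can compute local indices obeying one of two conservation laws. Either a product of powers of disjoint block sums is constant, or there are four users and a cross-ratio is constant. Third, constant belief slopes suffice only in Type II games and, when the states are affine in each action, feedback can be dispensed with exactly in the linearly coupled games. For every linearly coupled game we give explicit beliefs that attain each Pareto-optimal point with positive utilities and remain Pareto-optimal for all exponents.

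## I. Introduction

Selfish users who share a communication resource usually settle at an inefficient operating point. Prices can correct this, but they must be exchanged again whenever the users' needs change. Conjectural equilibrium (CE) offers another approach, in which each user optimizes against a belief about how its own action affects the state it observes [2], [3]. Su and van der Schaar [1] developed this approach for *linearly coupled games*, whose states they showed to be products of affine functions with no variables in common. In their Type II games, user $n$ has utility $a_n^{\beta_n}(\mu-\sum_m\tau_ma_m)$, and linear beliefs with slopes $\lambda_n$ give a Pareto-optimal CE exactly when $\sum_n\tau_n/\lambda_n=1$. The exponents $\beta_n$ do not occur in this condition. A designer can therefore fix the beliefs without knowing the users' preferences. We ask what this property says about the game.

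Existing work on efficient beliefs is of two kinds. The first designs beliefs for given utilities. This has been done for random access [4] and for general games [5], and it needs little structure. The second finds rules that work for all preferences under a particular technology. Cost-share equilibria [6] and Kantian equilibria [7], [8] are of this kind, and they are the closest economic precedents for the beliefs studied here. On the negative side, Jaffe [9] showed that certain network-wide power objectives cannot be optimized by decentralized flow control. We know of no earlier result that identifies all couplings for which preference-independent beliefs can support every efficient point.

In this paper, we answer this question locally, for first-order efficiency and $N\ge3$ users. We keep the proportionality assumption of [1] and drop its linearity assumptions. The contributions are as follows. First, we show that restricting attention to beliefs loses nothing among memoryless protocols with a continuous outcome (Theorem 1). Next, we classify the games that have such beliefs for all fairness weights (Theorem 2). The factorization that [1] derives from linearity turns out to be forced by efficiency, up to powers of the factors and a state-dependent relabeling of each action. There is one exceptional family, and it has exactly four users. Finally, we characterize the two classes of [1] themselves. Among games whose states are affine in each action, the linearly coupled games are those that need no feedback (Theorems 3 and 5). The Type II games are those in which constant slopes suffice (Theorem 4).

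The proof of Theorem 1 uses the exchange argument familiar from the theory of privacy-preserving mechanisms [10]. The classification uses web geometry [11]. The symmetry algebras of the relevant webs were studied by Dufour [12], who also classified the four-webs in dimension three that have a symmetry. We need explicit equations for the transitive case in every dimension, and we derive them in Lemma 3 from classical Lie theory.

Section II presents the model. Section III relates protocols to beliefs. Section IV contains the classification and its consequences, and Section V concludes.

## II. Game Model

### A. Proportionally Coupled Games

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge3$, and let $\mathcal D\subseteq(0,\infty)^N$ be an open convex set of joint actions. User $n$ has utility

$$u_n(\mathbf a)=a_n^{\beta_n}s_n(\mathbf a),\qquad \beta_n>0, \tag{1}$$

where the state $s_n$ is smooth, meaning $C^\infty$. We call $(s_1,\dots,s_N)$ the *channel*. The designer knows the channel, while $\beta_n$ is private. User $n$ observes only $a_n$ and $s_n$. With $\partial_m=\partial/\partial a_m$, the assumptions of [1] take the following form on $\mathcal D$.

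**A1:** $s_n>0$.

**A2:** $s_n$ is affine in each action separately, $\partial_ms_n<0$ for $m\ne n$, and $\partial_ns_n\le0$.

**A3:** $s_n/\partial_ms_n$ is an affine function for $m\ne n$.

**A4:** For each $m$, the function $\pi_m=-\partial_m\log s_n$ is the same for all $n\ne m$. Moreover, $-\partial_m\log s_m=(1-\epsilon_m)\pi_m$ for a constant $\epsilon_m\in\{0,1\}$.

**Definition 1:** A channel is *proportionally coupled* if it satisfies A1 and A4 with all $\pi_m>0$. It is *linearly coupled* if it satisfies A1–A4.

Unless stated otherwise, all channels below are proportionally coupled.

**Lemma 1:** There are smooth positive functions $P(\mathbf a)$ and $g_n(a_n)$ such that

$$s_n=g_n(a_n)P,\qquad \partial_n\log P=-\pi_n,\qquad \gamma_n(a_n):=g_n'/g_n=\epsilon_n\pi_n. \tag{2}$$

*Proof*: Given $m\ne l$, choose a third user $n$. Then $\partial_l\pi_m=-\partial_l\partial_m\log s_n=\partial_m\pi_l$. Since $\mathcal D$ is convex, $P$ exists. By A4, the gradient of $\log(s_n/P)$ has $n$th entry $\epsilon_n\pi_n$ and all other entries zero. The slices of $\mathcal D$ are connected, so $s_n/P$ depends only on $a_n$. ■

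Write $p=\log P$. By (2), observing $(a_n,s_n)$ is equivalent to observing $(a_n,p)$.

In a linearly coupled channel, there is a partition of $\mathcal N$ into blocks $B$ such that, up to a constant factor,

$$P=\prod_BL_B,\qquad L_B=\mu_B-\sum_{n\in B}\tau_na_n>0,\qquad \tau_n>0. \tag{3}$$

This is the content of [1, Theorems 1 and 2], and it can be checked as follows. The function $\psi_m=1/\pi_m$ is affine by A3, and $\partial_m\psi_m=-1$ by A2. The identity $\partial_l\pi_m=\partial_m\pi_l$ reads $\psi_l^2\,\partial_l\psi_m=\psi_m^2\,\partial_m\psi_l$. Hence $a_l$ occurs in $\psi_m$ exactly when $\psi_l$ and $\psi_m$ are proportional. Taking the proportionality classes as blocks gives $\pi_n=\tau_n/L_B$, which is (3).

By (2), a user with $\epsilon_n=1$ forms a block by itself and has $s_n\propto P/L_{\{n\}}$. All other users have $s_n\propto P$. The channel is of *Type I* if every $\epsilon_n=1$, and of *Type II* if there is a single block.

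### B. Efficiency

We call $\mathbf a$ *efficient for* $\boldsymbol\beta$ if $\sum_n\omega_n\nabla\log u_n(\mathbf a)=0$ for some weights $\omega_n\ge0$ with sum one. This is the first-order condition for weighted proportional fairness. It is necessary for Pareto-optimality, since otherwise some direction increases all utilities.

Its $n$th coordinate reads $\omega_n(\beta_n/a_n+\gamma_n)=\pi_n$. Therefore $\mathbf a$ is efficient for $\boldsymbol\beta$ if and only if

$$\sum_{n=1}^N\frac{\pi_n(\mathbf a)}{\beta_n/a_n+\gamma_n(a_n)}=1, \tag{4}$$

and the summands are then the weights. As these are positive, efficiency implies Pareto-optimality whenever all $\log s_n$ are concave. This includes every linearly coupled channel.

Let $\Omega$ be the set of positive weight vectors with sum one. At a fixed $\mathbf a$, the formula $\beta_n=a_n\pi_n(1/\omega_n-\epsilon_n)$ is a bijection from $\Omega$ to the set of exponents for which $\mathbf a$ is efficient.

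### C. Illustrative Examples

Random access is of Type I and single-server flow control is of Type II [1]. We will also use three channels that are not linearly coupled. Each has $s_n=P$ for all $n$. The first is

$$P=(1-a_1-a_2)(1-a_2-a_3), \tag{5}$$

with both factors positive. This is the probability that two unit-rate exponential servers are both idle when user 2 passes through both. The second is

$$P=(1-a_1)(1-a_2)-a_3,\qquad a_1,a_2<1. \tag{6}$$

This is the spare capacity when user 3 occupies slots left idle by two random access users. The third is

$$P=a_3-a_4+\frac{2xy}{x+y},\qquad x=1-a_1-a_3,\quad y=1-a_2-a_3, \tag{7}$$

with $x>y>0$. Here $\partial_3P=-(x-y)^2/(x+y)^2<0$, and the other partial derivatives are also negative. In each case, $\mathcal D$ is an open box on which these inequalities hold and $P>0$.

## III. Universal Beliefs and Message-Free Protocols

### A. Definitions

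We use the linear beliefs of [1], but allow the slope to depend on the user's observation. A *belief rule* near $\mathbf a^0$ consists of continuous positive functions $\Lambda_n$ defined near $(a_n^0,s_n(\mathbf a^0))$. At the reference point $(\bar a_n,\bar s_n)$, user $n$ believes that action $x$ would produce the state

$$\tilde s_n(x)=\bar s_n-\Lambda_n(\bar a_n,\bar s_n)(x-\bar a_n). \tag{8}$$

A profile $\mathbf a$ is a CE for $\boldsymbol\beta$ if, with reference points $(a_n,s_n(\mathbf a))$, each $a_n$ maximizes $x^{\beta_n}\tilde s_n(x)$. This function is strictly log-concave where it is positive, so the CE condition is

$$a_n\Lambda_n(a_n,s_n)=\beta_ns_n,\qquad n\in\mathcal N. \tag{9}$$

A rule has *constant slopes* if each $\Lambda_n$ is a constant $\lambda_n$. It is *feedback-free* if $\Lambda_n/s_n$ depends only on $a_n$, so that the state cancels from (9).

**Definition 2:** A belief rule is *universal* near $\mathbf a^0$ if there is a neighborhood of $\mathbf a^0$ in which, for every $\boldsymbol\beta$, every CE is efficient. A channel is *decentralizable at* $\mathbf a^0$ if, whenever $\mathbf a^0$ is efficient for $\boldsymbol\beta^0$, it is a CE for $\boldsymbol\beta^0$ under some universal rule.

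The rule may be tailored to the target $(\boldsymbol\beta^0,\mathbf a^0)$. It may not be changed when the exponents change.

To restate the definition, substitute $s_n=g_n(a_n)e^p$ and put

$$v_n(a_n,p)=\frac1{\Lambda_n/s_n+\gamma_n(a_n)}. \tag{10}$$

By (9), each $\mathbf a$ is a CE for exactly one $\boldsymbol\beta$. By (4), the rule is therefore universal if and only if

$$\sum_{n=1}^N\pi_n(\mathbf a)\,v_n(a_n,p(\mathbf a))=1\quad\text{for all }\mathbf a\text{ near }\mathbf a^0. \tag{11}$$

The summands are the fairness weights of the CE. For Type II games with constant slopes, (11) is the condition $\sum_n\tau_n/\lambda_n=1$ of [1].

Conversely, suppose continuous functions $v_n$ solve (11) with positive summands at $\mathbf a^0$. Each summand is then less than one, so $\Lambda_n=s_n(1/v_n-\gamma_n)$ is positive nearby and defines a universal rule. Thus *a channel is decentralizable at $\mathbf a^0$ if and only if, for every $\boldsymbol\omega\in\Omega$, equation (11) has a continuous solution with $\pi_nv_n=\omega_n$ at $\mathbf a^0$.*

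### B. Reduction of Protocols to Beliefs

Consider any update rule in which a user's next action depends on its exponent, its action and its state. Its fixed points have the following description.

**Definition 3:** A *memoryless message-free protocol* is a family of sets $R_n\subseteq(0,\infty)^3$. A profile $\mathbf a$ is a *rest point* for $\boldsymbol\beta$ if $(\beta_n,a_n,s_n(\mathbf a))\in R_n$ for all $n$. The protocol is *feedback-free* if membership in $R_n$ does not depend on the third coordinate. It *supports* $(\boldsymbol\beta^0,\mathbf a^0)$ if there are an open box $Q\ni\boldsymbol\beta^0$ and an open set $U\ni\mathbf a^0$ such that:

1. for each $\boldsymbol\beta\in Q$, every rest point in $U$ is efficient;
2. there is a continuous choice of rest points $\mathbf a(\boldsymbol\beta)\in U$, $\boldsymbol\beta\in Q$, with $\mathbf a(\boldsymbol\beta^0)=\mathbf a^0$.

**Theorem 1:** If a memoryless message-free protocol supports $(\boldsymbol\beta^0,\mathbf a^0)$, then near that pair its rest points are exactly the CE of a universal belief rule. If the protocol is feedback-free, so is the rule.

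*Proof*: Let $\mathbf a,\mathbf a'\in U$ be rest points for $\boldsymbol\beta,\boldsymbol\beta'\in Q$, and suppose that user $n$ has the same observation $(a_n,s_n)$ at both. Then $\mathbf a$ is also a rest point for $(\beta_n',\boldsymbol\beta_{-n})\in Q$. The left side of (4) is strictly decreasing in $\beta_n$, so $\beta_n=\beta_n'$.

In particular, $\boldsymbol\beta\mapsto\mathbf a(\boldsymbol\beta)$ is injective. By invariance of domain, it is a homeomorphism onto an open neighborhood $V$ of $\mathbf a^0$. Denote its inverse by $\hat{\boldsymbol\beta}$. By the first paragraph, $\hat\beta_n(\mathbf a)$ is a function of $(a_n,s_n(\mathbf a))$. The map $\mathbf a\mapsto(a_n,s_n(\mathbf a))$ is a submersion, because $\partial_ms_n\ne0$ for $m\neq n$. Hence this function is continuous on an open set.

Put $\Lambda_n=\hat\beta_ns_n/a_n$. For $\mathbf a\in V$, condition (9) says that $\boldsymbol\beta=\hat{\boldsymbol\beta}(\mathbf a)$. This is the only element of $Q$ for which $\mathbf a$ is a rest point, and $\mathbf a$ is efficient for it. If the protocol is feedback-free, the first paragraph requires only $a_n=a_n'$, so $\hat\beta_n$ depends only on $a_n$. ■

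**Remark 1:** If a channel is not decentralizable at $\mathbf a^0$, Theorem 1 shows that some efficient pair $(\boldsymbol\beta^0,\mathbf a^0)$ is supported by no memoryless message-free protocol. In the other direction, a universal rule supports its target when the map $\mathbf a\mapsto\boldsymbol\beta$ given by (9) is a local homeomorphism. This extra condition can fail. For $s_n=\prod_ma_m^{-1}$, equation (4) reads $\sum_n1/\beta_n=1$, so most exponents have no efficient point at all.

## IV. Structure of Decentralizable Games

Throughout this section, $p^0=p(\mathbf a^0)$. The difference of two solutions of (11) is a symmetry of the level surfaces of $P$ that acts on each action separately. We show that these symmetries are smooth, and then classify the surfaces that have enough of them.

### A. Symmetries of the Level Surfaces

The first lemma uses the integration device from the theory of functional equations [13].

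**Lemma 2:** If continuous functions $v_n$ solve (11), then near $(a_n^0,p^0)$ each $v_n$ has derivatives of all orders in $a_n$, and these are jointly continuous in $(a_n,p)$.

*Proof*: By symmetry, take $n=1$. Fix $a_k=a_k^0$ for $k\ge4$, and solve $p(\mathbf a)=p$ for $a_3=\phi(a_1,a_2,p)$. The function $\phi$ is smooth and $\partial_2\phi\ne0$. Equation (11) becomes

$$v_1(a_1,p)=f_0+f_2v_2(a_2,p)+f_3v_3(\phi,p)+\sum_{k\ge4}f_kv_k(a_k^0,p),$$

where each $f_k$ is smooth in $(a_1,a_2,p)$. Multiply by a smooth bump function of $a_2$ with integral one and small support, and integrate over $a_2$. In the term containing $v_3$, change the variable to $t=\phi(a_1,a_2,p)$.

The terms with $k=2,3$ now have the form $\int K(a_1,t,p)v_k(t,p)\,dt$, where $K$ is smooth and compactly supported in $t$. Every other term is a smooth function times a continuous function of $p$. Differentiating under the integral proves the claim. ■

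A vector field on $\mathbb R^d$ is *separated* if it has the form $\sum_n\eta_n(x_n)\partial_n$ with smooth $\eta_n$. A *normal form* is either of the following functions:

$$\Psi(\mathbf z)=\sum_Bk_B\log\sum_{n\in B}z_n, \tag{12}$$

$$\Psi(\mathbf z)=\frac{(z_1-z_3)(z_2-z_4)}{(z_2-z_3)(z_1-z_4)}. \tag{13}$$

In (12), the blocks partition $\{1,\dots,d\}$, the $k_B$ are nonzero reals, and the block sums are positive. In (13), $d=4$ and the $z_n$ are distinct. In both cases no partial derivative $\Psi_n$ vanishes. Both forms also have the following property.

**(S)** Every vector $\boldsymbol\xi$ with $\nabla\Psi(\mathbf z^0)\cdot\boldsymbol\xi=0$ is the value at $\mathbf z^0$ of a separated field that annihilates $\Psi$.

For (12), use the solvable Lie algebra of fields $\eta_n=\theta_Bz_n+b_n$ with $\sum_{n\in B}b_n=0$ for each block and $\sum_Bk_B\theta_B=0$. Take $\theta_B=\sum_{n\in B}\xi_n/\sum_{n\in B}z_n^0$ and $b_n=\xi_n-\theta_Bz_n^0$. For (13), use the infinitesimal Möbius transformations $\eta_n=q(z_n)$, where $q$ is a polynomial of degree at most two. Their values at $\mathbf z^0$ form a three-dimensional space.

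**Lemma 3:** Let $d\ge3$, and let $H\subset\mathbb R^d$ be a smooth hypersurface whose tangent space $T$ at $\mathbf x^0$ has a normal vector with no zero entry. Let $\mathfrak g$ be a Lie algebra of germs of separated fields tangent to $H$, whose values at $\mathbf x^0$ span $T$. Then there are smooth local coordinates $z_n(x_n)$ in which one of the following holds near $\mathbf x^0$:

1. $H$ is a level set of (12), and $\mathfrak g$ is solvable;
2. $d=4$, $H$ is a level set of (13), and $\mathfrak g\cong\mathfrak{sl}_2(\mathbb R)$.

If every field in $\mathfrak g$ has a constant last component, then the first case holds with $\{d\}$ a block and $z_d=e^{x_d}$.

*Proof*: We use two facts throughout. First, $T$ contains no coordinate axis and projects onto $\mathbb R^S$ for every proper subset $S$ of the indices. Second, the flows of $\mathfrak g$ starting at $\mathbf x^0$ sweep out a neighborhood in $H$. Hence $H$ agrees locally with any hypersurface through $\mathbf x^0$ to which $\mathfrak g$ is tangent.

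*Step 1: $\mathfrak g$ has finite dimension.* Write $H=\{F=0\}$ with all $F_n=\partial_nF\ne0$. A field in $\mathfrak g$ satisfies $\sum_kF_k\eta_k=0$ on $H$. Applying the tangent field $D=F_n^{-1}\partial_n-F_m^{-1}\partial_m$ gives

$$\eta_n'-\eta_m'+\sum_k(DF_k)\eta_k=0\quad\text{on }H. \tag{14}$$

Suppose all $\eta_k$ and $\eta_k'$ vanish at $x_k^0$. Take distinct $n,m,l$, and consider the curve in $H$ through $\mathbf x^0$ on which only $x_n$ and $x_l$ vary. It is parametrized by $x_n$, and along it $\eta_l=-F_n\eta_n/F_l$. Thus (14) becomes a homogeneous linear differential equation for $\eta_n$, and $\eta_n=0$. It follows that $\dim\mathfrak g\le2d$.

Let $\mathrm{pr}_n$ take the $n$th component of a field. It is a Lie homomorphism, and its image $\mathfrak g_n$ is finite-dimensional and contains a nonvanishing field. Lie's classification [14] states that such an algebra on the line is, in a suitable local coordinate $t_n$, one of

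$$\langle\partial\rangle,\qquad\langle\partial,t_n\partial\rangle,\qquad\langle\partial,t_n\partial,t_n^2\partial\rangle\cong\mathfrak{sl}_2(\mathbb R).$$

The classification applies to smooth germs. Indeed, after one field is straightened, the coefficients form a finite-dimensional space closed under differentiation and are therefore analytic. From now on we use the coordinates $t_n$, with base point $\mathbf t^0$ and normal vector $\boldsymbol\nu$.

*Step 2: no $\mathfrak g_n$ has dimension three.* In this case $\mathfrak g$ is solvable, and each $X\in\mathfrak g$ has components $\chi_n(X)t_n+b_n(X)$ for linear functionals $\chi_n,b_n$. Let $Z=\{n:\chi_n=0\}$. Divide the other indices into classes $B$ according to the functional $\chi_n=\chi_B$.

Suppose one class contains all $d$ indices, and put $\ell=\boldsymbol\nu\cdot(\mathbf t-\mathbf t^0)$. Then $X\ell-\chi_B(X)\ell$ is constant and vanishes at $\mathbf t^0$. Hence $H=\{\ell=0\}$, which is (12) with singleton blocks and $z_n=e^{t_n}$.

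Otherwise every class is a proper subset. Choose $X_0\in\mathfrak g$ for which the numbers $\chi_B(X_0)$ are distinct and nonzero. Translate the coordinates outside $Z$ so that $b_n(X_0)=0$ there. For $X\in\mathfrak g$, put $X_B=\sum_{n\in B}b_n(X)\partial_n$. Applying $Y\mapsto[Y,X_0]$ to $X$ a total of $j\ge1$ times gives $\sum_B\chi_B(X_0)^jX_B$. By the Vandermonde determinant, each $X_B$ belongs to $\mathfrak g$.

In particular, $X_B$ is orthogonal to $\boldsymbol\nu$. The function $\ell_B=\sum_{n\in B}\nu_nt_n$ therefore satisfies $X\ell_B=\chi_B(X)\ell_B$. Since $T$ projects onto $\mathbb R^B$, some $X\ell_B$ is nonzero at $\mathbf t^0$. Thus $k_B:=\ell_B(\mathbf t^0)\ne0$. Define

$$\Psi=\sum_Bk_B\log(\ell_B/k_B)+\sum_{n\in Z}\nu_nt_n.$$

Then $X\Psi$ is constant. It vanishes at $\mathbf t^0$ because $\nabla\Psi(\mathbf t^0)=\boldsymbol\nu$. Hence $H$ is a level set of $\Psi$. This is (12), with $z_n=\nu_nt_n/k_B$ for $n\in B$, and with singleton blocks and $z_n=e^{t_n}$ for $n\in Z$.

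*Step 3: some $\mathfrak g_n$, say $\mathfrak g_1$, has dimension three.* Take a Levi decomposition of $\mathfrak g$. Since $\mathfrak g_1$ is simple, $\mathrm{pr}_1$ annihilates the radical and maps some simple Levi factor $\mathfrak s$ isomorphically onto $\mathfrak g_1$. Let $\mathfrak q$ be the sum of the radical and the other simple factors, and let $S=\{n:\mathrm{pr}_n\mathfrak s\ne0\}$.

For $n\in S$, simplicity of $\mathfrak s$ and $\dim\mathfrak g_n\le3$ give $\mathrm{pr}_n\mathfrak s=\mathfrak g_n\cong\mathfrak{sl}_2(\mathbb R)$. The radical maps to a solvable ideal of $\mathfrak g_n$, and the other factors map into its center. Hence $\mathrm{pr}_n\mathfrak q=0$. Thus $\mathfrak s$ has components only in $S$, and $\mathfrak q$ has components only outside $S$.

If $S$ were proper, the values of $\mathfrak s$ would fill $\mathbb R^S$, and $T$ would contain a coordinate axis. So $S$ contains all indices, $\mathfrak g=\mathfrak s$, and every $\mathrm{pr}_n$ is an isomorphism.

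Every automorphism of $\mathfrak{sl}_2(\mathbb R)$ is induced by a real Möbius map. We can therefore choose coordinates $z_n$ in which $\mathfrak g=\{\sum_nq(z_n)\partial_n:\deg q\le2\}$, using a further common Möbius map to make all $z_n^0$ finite. Since $T$ projects onto every pair of coordinates, the $z_n^0$ are distinct. Evaluation at $\mathbf z^0$ is then injective on $\mathfrak g$, so $d-1=\dim T=3$. Finally, $\mathfrak g$ annihilates (13), so $H$ is a level set of (13).

If all last components are constant, then $\dim\mathfrak g_d=1$, which excludes Step 3. In Step 2 we may take $t_d=x_d$, and then $d\in Z$. ■

### B. General Belief Rules

A *local index* of user $n$ is a function $h_n(a_n,p)$, defined near $(a_n^0,p^0)$, that is $C^1$, is smooth in $a_n$, and has $\partial_ah_n:=\partial h_n/\partial a_n\ne0$. The user can compute it from its own observation.

**Theorem 2:** A proportionally coupled channel with $N\ge3$ users is decentralizable at $\mathbf a^0$ if and only if there are local indices $h_n=h_n(a_n,p(\mathbf a))$ for which one of the following holds for all $\mathbf a$ near $\mathbf a^0$.

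(i) For some partition of $\mathcal N$ and nonzero reals $k_B$, the block sums are positive and

$$\prod_B\Big(\sum_{n\in B}h_n\Big)^{k_B}=\text{const}. \tag{15}$$

(ii) $N=4$, the four indices are distinct, and

$$\frac{(h_1-h_3)(h_2-h_4)}{(h_2-h_3)(h_1-h_4)}=\text{const}. \tag{16}$$

*Proof*: Suppose the channel is decentralizable. Fix $\boldsymbol\omega\in\Omega$ and a corresponding solution $v$ of (11). Let $h_n(a_n,p)$ be the value at $p^0$ of the solution of

$$dx/dp=-v_n(x,p) \tag{17}$$

that passes through $(a_n,p)$. By Lemma 2 and the standard theorems on dependence on initial data [15, Ch. V], this solution is unique and $h_n$ is a local index.

By (11), $p$ decreases at unit rate along the continuous vector field $\sum_nv_n(a_n,p(\mathbf a))\partial_n$. Starting from $\mathbf a$ near $\mathbf a^0$, follow an integral curve forward or backward until it meets $H=\{p=p^0\}$. When the curve is parametrized by $p$, its $n$th coordinate solves (17). Its endpoint is therefore $(h_1,\dots,h_N)$, and so this vector lies in $H$.

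Now let $\hat v$ solve (11) for another weight vector $\hat{\boldsymbol\omega}$. The functions $\eta_n=\hat v_n(\cdot,p^0)-v_n(\cdot,p^0)$ are smooth by Lemma 2, and they define a separated field tangent to $H$. Its value at $\mathbf a^0$ has entries $(\hat\omega_n-\omega_n)/\pi_n(\mathbf a^0)$. These values span the tangent space as $\hat{\boldsymbol\omega}$ varies. Apply Lemma 3 to the algebra of all separated fields tangent to $H$, and replace $h_n$ by $z_n\circ h_n$. This gives (15) or (16).

Conversely, suppose $\Psi(h_1,\dots,h_N)$ is constant for a normal form $\Psi$. Differentiating with respect to $a_n$ gives

$$\Psi_n\,\partial_ah_n=\pi_n\Delta,\qquad\Delta=\sum_k\Psi_k\,\partial_ph_k.$$

In particular, $\Delta\ne0$. For a separated field $\eta$ that annihilates $\Psi$, define

$$v_n=\frac{\partial_ph_n+\eta_n(h_n)}{\partial_ah_n}. \tag{18}$$

This is a continuous function of $(a_n,p)$, and $\pi_nv_n=\Psi_n(\partial_ph_n+\eta_n)/\Delta$. Summing over $n$ gives (11). By (S), the vector $(\Psi_n\eta_n/\Delta)_n$ at the base point can be any vector with sum zero. Hence every $\boldsymbol\omega\in\Omega$ is attained. ■

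**Remark 2:** A universal rule also gives first-order efficiency for arbitrary differentiable utilities $u_n(a_n,s_n)$ with $\partial u_n/\partial s_n>0$. At an interior CE, user $n$'s marginal rate of substitution equals $\Lambda_n$. Its utility gradient is then a positive multiple of that of (1) with $\beta_n=a_n\Lambda_n/s_n$.

### C. Feedback-Free Rules and Constant Slopes

Without feedback, the relabeling of an action cannot depend on the state, and the exceptional case disappears.

**Theorem 3:** A proportionally coupled channel with $N\ge3$ users is decentralizable at $\mathbf a^0$ by feedback-free rules if and only if, near $\mathbf a^0$,

$$P=C\prod_B\Big(\sum_{n\in B}z_n(a_n)\Big)^{k_B} \tag{19}$$

for a partition of $\mathcal N$, constants $C>0$ and $k_B\ne0$, and smooth functions with $z_n'\ne0$ and positive block sums. If the channel also satisfies A2, this holds if and only if the channel is linearly coupled.

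*Proof*: A rule is feedback-free exactly when each $v_n$ is independent of $p$. Suppose such rules exist for all $\boldsymbol\omega\in\Omega$, and consider the graph $H=\{x_{N+1}=p(\mathbf a)\}\subset\mathbb R^{N+1}$. By (11) and Lemma 2, each rule gives a separated field $\sum_nv_n\partial_n-\partial_{N+1}$ tangent to $H$. Since $\Omega$ spans $\mathbb R^N$, the values of these fields span the tangent space.

Apply Lemma 3 to the algebra of separated tangent fields with constant last component. It shows that $k_{\{N+1\}}\,p+\sum_Bk_B\log\sum_{n\in B}z_n$ is constant, where the blocks $B$ partition $\mathcal N$. Solving for $p$ gives (19).

Conversely, assume (19) and put $v_n=-(\theta_Bz_n+b_n)/z_n'$. Then

$$\pi_nv_n=\frac{k_B(\theta_Bz_n+b_n)}{\sum_{m\in B}z_m}.$$

Given $\boldsymbol\omega$, take $\theta_B=k_B^{-1}\sum_{n\in B}\omega_n$, and choose $b_n$ so that $\pi_nv_n=\omega_n$ at $\mathbf a^0$. Then $\sum_{n\in B}b_n=0$ and $\sum_Bk_B\theta_B=1$, so (11) holds.

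Now assume A2. By (2), $P$ is affine in each action, so it is a polynomial. Suppose (19) holds, and let $G=(\sum_{n\in B}z_n)^{k}$ be one factor. It too is affine in each action. For distinct $n,m\in B$, direct differentiation gives

$$G\,\partial_n\partial_mG=(1-1/k)\,\partial_nG\,\partial_mG.$$

Differentiate once more in $a_n$ and use $\partial_n^2G=0$. This gives $k^{-1}\partial_nG\,\partial_n\partial_mG=0$. Since $\partial_nG\ne0$, all second derivatives of $G$ vanish.

Thus $P$ is a product of affine functions in disjoint variables near $\mathbf a^0$. This polynomial identity extends to $\mathcal D$. Each $1/\pi_m$ is then affine, which is A3. In the other direction, (3) is a special case of (19). ■

**Theorem 4:** A proportionally coupled channel with $N\ge3$ users is decentralizable at $\mathbf a^0$ by constant slopes if and only if it is of Type II near $\mathbf a^0$, that is, $s_n=C_n(\mu-\sum_m\tau_ma_m)$ with $C_n,\tau_m>0$.

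*Proof*: For a Type II channel, take $\lambda_n=C_n\tau_n/\omega_n$ as in [1].

For the converse, put $y_n=\pi_ns_n$ and $r_n=y_n(\mathbf a)/y_n(\mathbf a^0)$. The weights $\boldsymbol\omega$ at $\mathbf a^0$ force $\lambda_n=y_n(\mathbf a^0)(1/\omega_n-\epsilon_n)$. Equation (11) becomes

$$\sum_nf_n(\omega_n)=1,\qquad f_n(w)=\frac{r_nw}{1+\epsilon_n(r_n-1)w}. \tag{20}$$

For each large integer $j$, consider the set of weights for which (20) holds on the ball of radius $1/j$ about $\mathbf a^0$. These sets are closed in $\Omega$ and cover it. By Baire's theorem, one of them has an interior point. Fix $\mathbf a$ in the corresponding ball.

For distinct $n,m,l$, differentiate (20) in $\boldsymbol\omega$ along $\mathbf e_n-\mathbf e_m$ and then along $\mathbf e_n-\mathbf e_l$. This gives $f_n'(\omega_n)=f_m'(\omega_m)$ and $f_n''(\omega_n)=0$. The second identity implies $f_n(w)=r_nw$. The first then makes all $r_n$ equal, and (20) makes them equal to one. Hence every $y_n$ is constant on the ball.

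If $\epsilon_n=1$, then $\pi_n$ depends only on $a_n$ by (2). So does $s_n=y_n/\pi_n$, contradicting $\partial_ms_n<0$. Therefore every $\epsilon_n=0$, every $g_n$ is constant, and $\partial_nP=-y_n/g_n$ is constant. ■

### D. The Pareto Boundary of Linearly Coupled Games

Theorem 4 shows that the initialization rule of [1] cannot be extended with constant slopes, for all weights, to Type I games or to compositions of the two types. The feedback-free rules do extend it, and they work globally.

Let the channel be given by (3) on its full domain $\mathcal D=\{\mathbf a>0:L_B>0\text{ for all }B\}$. Choose *shares* $\theta_B>0$ and *quotas* $c_n>0$ such that

$$\sum_B\theta_B=1,\qquad\sum_{n\in B}\tau_nc_n=\mu_B\quad\text{for every }B. \tag{21}$$

For $n\in B$, put $\kappa_n=1/\theta_B-\epsilon_n$. This is positive, because $\epsilon_n=1$ implies that there are at least two blocks.

**Theorem 5:** In a linearly coupled game with $N\ge3$ users, consider the rule $\Lambda_n=\kappa_ns_n/(c_n-a_n)$ on $0<a_n<c_n$. For every $\boldsymbol\beta$, it has the unique CE

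$$a_n=\frac{c_n\beta_n}{\beta_n+\kappa_n},\qquad n\in\mathcal N, \tag{22}$$

and this CE is Pareto-optimal. For every $\boldsymbol\beta$, each Pareto-optimal point of $\mathcal D$ is obtained from exactly one choice of shares and quotas.

*Proof*: Equation (9) gives (22). By (21), $L_B=\sum_{n\in B}\tau_n(c_n-a_n)>0$, so the CE lies in $\mathcal D$. If $\epsilon_n=1$, then $B=\{n\}$ and $\gamma_n=1/(c_n-a_n)$. For both kinds of user, (10) therefore gives $v_n=\theta_B(c_n-a_n)$. Since $\pi_n=\tau_n/L_B$, we obtain $\sum_{n\in B}\pi_nv_n=\theta_B$. Hence (11) holds, and log-concavity gives Pareto-optimality.

Conversely, let $\mathbf a$ be Pareto-optimal, with weights $\boldsymbol\omega$ given by (4). It is the CE exactly when $\omega_n=\theta_B\tau_n(c_n-a_n)/L_B$ for all $n$. Together with (21), this forces

$$\theta_B=\sum_{n\in B}\omega_n,\qquad c_n=a_n+\frac{\omega_nL_B}{\theta_B\tau_n}.$$

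These values do satisfy (21). ■

**Corollary 1:** For a channel with $N\ge3$ users satisfying A1, A2 and A4, the following are equivalent.

1. Assumption A3 holds.
2. Every efficient pair $(\boldsymbol\beta^0,\mathbf a^0)$ is supported by a feedback-free protocol.
3. There is one point $\mathbf a^0$ at which every efficient pair $(\boldsymbol\beta^0,\mathbf a^0)$ is so supported.

*Proof*: Formula (22) shows that 1 implies 2, and 2 clearly implies 3. Theorems 1 and 3 show that 3 implies 1. ■

**Remark 3:** No iteration is needed to reach (22). It is the best response, from any reference point with $\bar a_n<c_n$ and $\bar s_n>0$, to the belief $\tilde s_n(x)=\bar s_n[(c_n-x)/(c_n-\bar a_n)]^{\kappa_n}$, whose tangent is (8). For a single block, (22) is the familiar fixed expenditure share of a Cobb–Douglas consumer in a Lindahl economy.

As an illustration, take the three-user system of [1], with $\boldsymbol\beta=(3/2,1,1/2)$, $\boldsymbol\tau=(3,4,5)$ and $\mu=10$. The quotas $(25/18,5/6,1/2)$ give the equal-weight optimum $(5/6,5/12,1/6)$. If $\beta_1$ changes to $4$, user 1 moves to $10/9$ and the others stay where they are. The new point is Pareto-optimal with weights $(1/5,2/5,2/5)$.

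### E. Discussions

*1) Comparison of the three classes:* Table I summarizes the results. The classes are nested, since (19) gives a universal rule for every weight vector. Type I channels separate the first two. The examples of Section II-C make the remaining distinctions.

**Table I.** Local classification under proportional coupling, $N\ge3$.

| Belief rules allowed | Decentralizable channels |
|---|---|
| Constant slopes | Type II |
| Feedback-free | Products (19); under A2, the linearly coupled channels |
| All continuous rules | Product law (15), or cross-ratio law (16) when $N=4$ |

Channel (6) satisfies A2 but not A3, so it requires feedback. It is decentralizable, because the indices $h_1=1-a_1$, $h_2=1-a_2$ and $h_3=a_3+P$ satisfy $h_1h_2/h_3=1$.

Channel (7) satisfies (16) with constant $-1$ and $\mathbf h=(1-a_1,\,1-a_2,\,a_3,\,a_4+P)$. It has no law of the form (15). Indeed, the algebra of all separated fields tangent to a level surface contains $\mathfrak{sl}_2(\mathbb R)$, so it equals $\mathfrak{sl}_2(\mathbb R)$ by Lemma 3. A law (15) would give it a solvable subalgebra of dimension three, which is impossible.

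This exceptional channel also has protocols in the sense of Definition 3. Formula (18) gives $v=(-q(h_1),-q(h_2),q(h_3),P+q(h_4))$, and the quadratic $q$ parametrizes the weights affinely. The map $\mathbf a\mapsto(a_n/v_n)_n=\boldsymbol\beta$ has a triangular Jacobian. Its last diagonal entry is positive, and each of the others vanishes only on a plane of quadratics. By Remark 1, all weights outside three planes are supported.

Channel (5) is not decentralizable at any point. For $N=3$, each possible partition in (15) gives the level surface an equation $f_1(a_1)+f_2(a_2)+f_3(a_3)=0$ with $f_n'\ne0$. On that surface, $\log(\pi_2/\pi_1)=\log(f_2'/f_1')$ has zero mixed derivative in $(a_1,a_2)$. For (5), put $L=1-a_1-a_2$. On the surface $P=P^0$ we have $\pi_2/\pi_1=1+L^2/P^0$. The mixed derivative of its logarithm is $2(P^0-L^2)/(P^0+L^2)^2$, which vanishes on no open set. Thus one variable shared by two affine factors can rule out decentralization, even when all utilities are log-concave.

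*2) Scope of the assumptions:* With two users, $(a_n,s_n)$ reveals the whole joint action, which is why we require $N\ge3$. Assumption A4 is a hypothesis of the classification and is not implied by efficiency. For example, if $s_n=\mu_n-\sum_m\tau_{nm}a_m$ with $\tau_{nm}>0$, the slopes $\lambda_m=\alpha_m^{-1}\sum_n\alpha_n\tau_{nm}$ are universal for any positive $\boldsymbol\alpha$. This holds because $\nabla u_n$ is a positive multiple of $\lambda_n\mathbf e_n+\nabla s_n$ at a CE. Finally, Definition 3 excludes learning schemes with internal states and continued experimentation, such as [16]. Our impossibility results do not apply to them.

## V. Conclusion

We have determined, locally and for first-order efficiency, which proportionally coupled games with at least three users admit preference-independent efficient beliefs for all fairness weights. Apart from a four-user cross-ratio family, they are the games that take a product form after each user relabels its action using its own observation. When the states are affine in each action, assumption A3 of [1] is equivalent to the existence of feedback-free protocols supporting every efficient point. Two questions remain open: the classification without A4, and the size of the unavoidable efficiency loss on channels such as (5).
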